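Claude

*Autonomous unpublished manuscript*

Numerical Analysis

# The ℓ₁ ball is the most compressible symmetric convex data model

**Abstract**

Uniform data in an ℓ₁ ball are a customary model for compressible signals. We ask whether the ball of another norm can be more compressible in the canonical basis. For symmetric norms, that is, norms invariant under permutations and sign changes, the answer is no, in two senses. First, uniform data in any symmetric ball arise from ℓ₁ data by applying a random concave function to the magnitudes, and data in the cube arise from them in the same way. So the ℓ₁ ball and the cube are the extreme models in every dimension, for every sparsity, every ℓ_p fidelity and every relative tolerance. Second, when the error is measured in the norm that defines the data, ℓ₁ is, up to scaling, the only symmetric norm minimizing the mean K-term error (0 < K < N). This second statement fails for unconditional norms, although by a factor of at most 2.

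**Résumé**

**La boule ℓ₁ est le plus compressible des modèles convexes symétriques.** Dans la base canonique, parmi les boules des normes symétriques, la boule ℓ₁ maximise et le cube minimise la probabilité d'obtenir une approximation à K termes, pour toute tolérance relative en norme ℓ_p. Si l'erreur est mesurée dans la norme des données, ℓ₁ minimise l'erreur moyenne parmi les normes symétriques, mais pas parmi les normes inconditionnelles.

**Version française abrégée**

Soit $d$ uniforme dans la boule unité d'une norme symétrique. Le Théorème 1 représente les modules des coordonnées de $d$ comme l'image, par une fonction concave aléatoire, de ceux d'un point uniforme de la boule ℓ₁. On en déduit, avec l'énoncé analogue pour le cube, l'encadrement (3). Le Théorème 2 traite le cas où une même norme symétrique définit les données et la fidélité ; il donne la borne optimale (4). Le Théorème 3 montre que l'invariance par permutation ne peut pas y être omise.

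## 1. The ℓ₀ approximation and the choice of a data model

Given $d\in\mathbb R^N$, a norm $\|.\|$ and a tolerance $\tau>0$, the sparsest approximation of $d$ in the canonical basis solves

$$(\mathcal P_d):\qquad \text{minimize } \ell_0(u)=\#\{i: u_i\ne0\}\quad\text{subject to } \|u-d\|\le\tau. \tag{1}$$

Its value is at most $K$ exactly when the best $K$-term error

$$\sigma_K(d)=\min\{\|d-u\|:\ \ell_0(u)\le K\} \tag{2}$$

is at most $\tau$. Malgouyres and Nikolova [3] rate such a model by $\mathbb P(\operatorname{val}(\mathcal P_d)\le K)$, where $d$ is uniform on the unit ball $B_f$ of a second norm $f$. They show that this probability is equivalent to $\overline C_K\tau^{N-K}$ as $\tau\to0$, and they take $f=\ell_1$ as the model of sparse data.

We ask whether this choice is extremal: *can another norm ball produce sparser data?* We call a norm *unconditional* if it is invariant under sign changes of the coordinates, and *symmetric* if it is also invariant under permutations. A normalization is needed, since shrinking $B_f$ helps trivially. We treat two of them. One may fix an $\ell_p$ fidelity and prescribe the relative error, or one may take $\|.\|=f$.

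In the second setting, the limit $\tau\to0$ is classical. The constant $\overline C_K$ is a sum of $\binom NK$ normalized products of a section and a projection of $B_f$. The Rogers–Shephard inequality [8] therefore gives $\overline C_K\le\binom NK^2$, with equality for $\ell_1$.

At a fixed tolerance, the results we know concern particular laws. Vybíral [11] estimates mean $K$-term errors on $\ell_p$ balls. Gribonval, Cevher and Davies [1] compute limiting relative errors for i.i.d. coordinates. For i.i.d. samples, comparison through a concave change of variable goes back to van Zwet [10] and to Marshall, Olkin and Proschan [5]. For dependent coordinates, the closest work known to us is by Nappo and Spizzichino [6], who order partial sums of spacings under Schur-concave densities. Theorem 1 gives a stronger ordering, and Section 3(a) explains why one is needed.

## 2. Main results

Throughout, $d$, $d^1$ and $d^\infty$ are uniform on the unit balls of $f$, $\ell_1$ and $\ell_\infty$. The letters $c,C$ denote positive universal constants. We write $y\rightsquigarrow x$ if there is an increasing concave function $\psi$ with $\psi(0)=0$ such that

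$$x_i=\operatorname{sign}(y_i)\,\psi(|y_i|)\quad\text{for all } i.$$

The function $\psi$ may depend on the pair $(x,y)$.

**Theorem 1.** *Let $f$ be a symmetric norm. Then $d^1,d,d^\infty$ can be defined on one probability space so that $d^1\rightsquigarrow d\rightsquigarrow d^\infty$ almost surely. Consequently, if $\|.\|=\|.\|_p$ with $1\le p\le\infty$ and $\hat x=x/\|x\|_p$, then for all $K$ and $\tau$,*

$$\mathbb P\big(\operatorname{val}(\mathcal P_{\hat d^\infty})\le K\big)\le\mathbb P\big(\operatorname{val}(\mathcal P_{\hat d})\le K\big)\le\mathbb P\big(\operatorname{val}(\mathcal P_{\hat d^1})\le K\big). \tag{3}$$

For the second normalization, let $1\le K\le N-1$ and $c_k=(1-K/k)_+$. Let $\sigma_K^1$ be the best $K$-term error of $d^1$ in the $\ell_1$ norm.

**Theorem 2.** *Let $f=\|.\|$ be a symmetric norm.*

(a) *For $-(N-K)<q\le2$, $q\neq0$,*

$$\big(\mathbb E\,\sigma_K(d)^q\big)^{1/q}\ge\big(\mathbb E\,(\sigma^1_K)^q\big)^{1/q},$$

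*with equality if and only if $f$ is a multiple of the $\ell_1$ norm. For $q=1$ this reads*

$$\int_0^1\mathbb P\big(\operatorname{val}(\mathcal P_d)>K\big)\,d\tau=\mathbb E\,\sigma_K(d)\ \ge\ \frac1{N+1}\sum_{k=K+1}^N\Big(1-\frac Kk\Big). \tag{4}$$

(b) *For every $\tau>0$,*

$$\mathbb P\big(\operatorname{val}(\mathcal P_d)\le K\big)\le\inf_{t\ge0}\ \prod_{k=1}^N\frac{1+t\tau}{1+tc_k}\le C\sqrt N\ \mathbb P(\sigma_K^1\le\tau). \tag{5}$$

For $0<\rho<1$, put $\tau_1(\rho)=1-\rho+\rho\log\rho$. If $1\le K\le\rho N$, then $\sum_k c_k\ge N\tau_1(\rho)$. Using $x-x^2/2\le\log(1+x)\le x$ in (5), with $t=\tau_1(\rho)-\tau$, we obtain for every symmetric norm

$$\tau<\tau_1(\rho)\quad\Longrightarrow\quad\mathbb P\big(\operatorname{val}(\mathcal P_d)\le K\big)\le e^{-N(\tau_1(\rho)-\tau)^2/2}. \tag{6}$$

The $\ell_1$ ball attains this threshold, since $\sigma^1_{\lfloor\rho N\rfloor}\to\tau_1(\rho)$ in probability by (12) below. Unconditional norms can cross it.

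**Theorem 3.** *Let $f=\|.\|$.*

(a) *For every unconditional norm,*

$$\mathbb E\,\sigma_K(d)\ge\frac{(N-K)^2}{2N(N+1)}\ge\frac12\,\mathbb E\,\sigma_K^1 .$$

(b) *There are $\rho_0,c>0$ with the following property. For every $0<\rho\le\rho_0$, there are unconditional norms on $\mathbb R^N$, $N\geq1$, for which*

$$\mathbb P\big(\operatorname{val}(\mathcal P_d)\le\rho N\big)\to1\quad\text{as } N\to\infty,\quad\text{at the tolerance }\tau=\tau_1(\rho)-c\rho .$$

### 2.1. Coordinates on the cone of decreasing vectors

If $X$ has density proportional to $e^{-f}$, polar integration gives

$$X\overset{\rm law}=\Gamma\,d, \tag{7}$$

where $\Gamma$ is an independent Gamma variable of parameter $N+1$. Also, $f(X)$ is Gamma of parameter $N$. We write $E_0,E_1,\dots$ for independent standard exponential variables, and $E=(E_1,\dots,E_N)$.

Let $x^*$ be the decreasing rearrangement of $(|x_i|)_i$. It lies in the cone $\mathcal C=\{x_1\ge\dots\ge x_N\ge0\}$. Let $v_k$ be the vector whose first $k$ coordinates equal $1/k$ and whose other coordinates vanish. With $x_{N+1}=0$, each $x\in\mathcal C$ has the unique expansion

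$$x=\sum_{k=1}^Ns_kv_k,\qquad s_k=k(x_k-x_{k+1})\ge0. \tag{8}$$

The $s_k$ are the normalized spacings of Sukhatme and Rényi. We have $\|x\|_1=\sum s_k$, and the first $j$ coordinates of $x$ add up to $\sum_ks_k\min(1,j/k)$.

We use Ky Fan's dominance principle [4]: if $x,y\in\mathcal C$ and $x_1+\dots+x_j\le y_1+\dots+y_j$ for all $j$, then $f(x)\le f(y)$ for every symmetric norm. Hence:

$$\text{moving mass from } s_k \text{ to } s_l \text{ with } l>k \text{ does not increase a symmetric norm.} \tag{9}$$

### 2.2. Proof of Theorem 1

The following lemma turns an additive monotonicity such as (9) into a multiplicative coupling.

**Lemma.** *Let $S$ have density $G(s)e^{-\sum s_k}$ on $\mathbb R_+^N$, with $G$ bounded and Lipschitz. Suppose that, for each $k<N$, $G$ does not decrease when mass is moved from $s_k$ to $s_{k+1}$. Then $S$ and $E$ can be coupled so that*

$$S_1/E_1\le S_2/E_2\le\dots\le S_N/E_N .$$

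*Proof.* (i) *Reduction to a covariance.* Let $\mathcal M=\{w\in\mathbb R^N:w_1\le\dots\le w_N\}$, a closed convex cone. We need a coupling with $\log S-\log E\in\mathcal M$, logarithms being taken coordinatewise.

By Strassen's theorem [9], such a coupling exists if $\mathbb E\,\Phi(\log S)\ge\mathbb E\,\Phi(\log E)$ for every bounded Borel function $\Phi$ that is nondecreasing in all directions of $\mathcal M$. Both laws are absolutely continuous. By mollification we may therefore assume that $\Phi$ is smooth with bounded gradient, so that

$$\langle\nabla\Phi,w\rangle\ge0\qquad\text{for all } w\in\mathcal M. \tag{10}$$

Since $\mathbb E\,G(E)=1$, we must show that $\operatorname{Cov}(\Phi(\log E),G(E))\ge0$.

(ii) *Gaussian interpolation.* Let $z=(z_1,\dots,z_N)$ and $z'$ be independent standard Gaussian vectors in $(\mathbb R^2)^N$. Put $s(z)=(|z_k|^2/2)_k$, which has the law of $E$. Set

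$$\varphi(z)=\Phi(\log s(z)),\qquad g(z)=G(s(z)),\qquad g_r(z)=\mathbb E_{z'}\,g\big(rz+\sqrt{1-r^2}\,z'\big).$$

The Gaussian covariance identity [2] states that

$$\operatorname{Cov}(\varphi,g)=\int_0^1\mathbb E\,\langle\nabla\varphi,\nabla g_r\rangle\,\frac{dr}r .$$

By density, it holds for $\varphi\in W^{1,3/2}$ and $g\in W^{1,3}$ (Gaussian Sobolev spaces). Our functions qualify. Both are bounded, $|\nabla g|=O(|z|)$, and $\varphi$ is smooth off a set of codimension 2 with $|\nabla\varphi|=O(\sum_k|z_k|^{-1})$.

(iii) *The interpolation preserves the hypothesis.* Fix $0<r<1$. Given $z_k$, the noncentral chi-square variable $\frac12|rz_k+\sqrt{1-r^2}z_k'|^2$ has the law of $1-r^2$ times a sum of $1+\nu$ independent standard exponentials. Here $\nu$ is Poisson with mean $r^2s_k/(1-r^2)$.

Let $\Lambda$ be a compound Poisson process of rate $r^2/(1-r^2)$, with exponential jumps of mean $1-r^2$, independent of $E$. Put $u_k=s_1+\dots+s_k$ and $u_0=0$. Since $\Lambda$ has independent increments, $g_r(z)=G_r(s(z))$ with

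$$G_r(s)=\mathbb E\,G\Big(\big((1-r^2)E_k+\Lambda(u_k)-\Lambda(u_{k-1})\big)_{k\le N}\Big).$$

Moving mass from $s_k$ to $s_{k+1}$ lowers $u_k$ and changes no other $u_j$. On every path of $\Lambda$, it therefore moves mass from the $k$th argument of $G$ to the next one. So $G_r$ does not decrease, which means that $\nabla G_r\in\mathcal M$. By the chain rule and (10),

$$\langle\nabla\varphi,\nabla g_r\rangle=2\,\langle\nabla\Phi(\log s),\nabla G_r(s)\rangle\ge0.\qquad\square$$

Proving a correlation inequality by Gaussian interpolation is the method of Pitt [7]. Here the two functions are monotone for different orders, which (10) pairs with each other.

We now prove the theorem in three steps.

(i) *From the $\ell_1$ ball to $B_f$.* Rescale $f$ so that $f\ge\|.\|_1\ge\|.\|_\infty$, and take $X$ as in (7). The coordinates (8) of $X^*$ have the density of the Lemma, with

$$G(s)\propto\exp\Big(\sum s_k-f\big(\textstyle\sum s_kv_k\big)\Big).$$

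This function is bounded and Lipschitz, and it is monotone as required by (9). The Lemma gives $X^*=\sum a_kE_kv_k$ with $0<a_1\le\dots\le a_N$. The vector $y=\sum E_kv_k$ is the decreasing rearrangement of a vector with density proportional to $e^{-\|x\|_1}$.

Let $\psi$ be piecewise linear with $\psi(0)=0$ and $\psi(y_k)=X_k^*$. Starting from the origin, its slopes are $a_N\ge\dots\ge a_1$. So $\psi$ is concave, and $y\rightsquigarrow X^*$.

(ii) *From $B_f$ to the cube.* Use the coordinates $t_k=x_k-x_{k+1}$ on $\mathcal C$, for which $\|x\|_\infty=\sum t_k$. Moving mass from $t_{k+1}$ to $t_k$ only lowers $x_{k+1}$, so it does not increase $f$.

Apply the Lemma, with the indices reversed, to $G(t)\propto e^{\|x\|_\infty-f(x)}$. It gives $X_k^*-X_{k+1}^*=b_kE_k'$, where $b_1\ge\dots\ge b_N>0$ and $E'$ is distributed as $E$. The vector $y'\in\mathcal C$ with gaps $E_k'$ is the decreasing rearrangement of a vector with density proportional to $e^{-\|x\|_\infty}$. The interpolating function now has slopes $1/b_N\ge\dots\ge1/b_1$, so $X^*\rightsquigarrow y'$.

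(iii) *Conclusion.* Glue the two couplings along $X^*$, and apply one uniformly random signed permutation to all three vectors. By (7), positive random multiples of them have the laws of $d^1,d,d^\infty$. These operations preserve $\rightsquigarrow$.

It remains to deduce (3), for which we may assume $1\le K\le N-1$. Suppose $y\rightsquigarrow x$, with no zero coordinates, and put $\alpha=x_K^*/y_K^*$. Since $\psi(t)/t$ is nonincreasing, $x_i^*\le\alpha y_i^*$ for $i\le K$ and $x_i^*\ge\alpha y_i^*$ for $i>K$. The ratio of the $\ell_p$ norm of the discarded coordinates to that of the retained ones is thus at least as large for $x$ as for $y$. Hence $\sigma_K(\hat x)\ge\sigma_K(\hat y)$. $\square$

### 2.3. Proof of Theorem 2

(i) *A linear minorant of the error.* On $\mathcal C$, deleting the $K$ largest coordinates and shifting the others to the left is a linear map. It sends $v_k$ to $c_kv_{k-K}$ for $k>K$, and to $0$ otherwise. Define the linear map $T$ by $Tv_k=c_kv_k$. By (9),

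$$\sigma_K(x)=\Big\|\sum_{k>K}c_ks_kv_{k-K}\Big\|\ge\|Tx\|\qquad(x\in\mathcal C), \tag{11}$$

with equality for $\ell_1$. The coordinates (8) of $(d^1)^*$ are uniform on the solid simplex, so

$$\sigma_K^1\overset{\rm law}=\frac{Z}{E_0+\dots+E_N},\qquad Z=\sum_{k=1}^Nc_kE_k. \tag{12}$$

For $t>-1$, the map $\mathrm{Id}+tT$ sends $\mathcal C$ onto itself. Its determinant is $\Pi(t)=\prod_k(1+tc_k)=1/\mathbb E\,e^{-tZ}$.

(ii) *Moments.* Let $X$ have density proportional to $e^{-\|x\|}$ on $\mathcal C$. Put $R=\|TX\|$ and $\Theta=\langle\nabla f(X),TX\rangle$. Almost surely $0\le\Theta\le R\le\|X\|$. By convexity,

$$\|X+tTX\|\le\|X\|+tR\quad(t\ge0),\qquad \|X+tTX\|\ge\|X\|+t\Theta\quad(t>-1).$$

Since $\int_{\mathcal C}e^{-\|x+tTx\|}dx=\Pi(t)^{-1}\int_{\mathcal C}e^{-\|x\|}dx$, it follows that

$$\mathbb E\,e^{-tR}\le\mathbb E\,e^{-tZ}\quad(t\ge0),\qquad\mathbb E\,e^{-t\Theta}\ge\mathbb E\,e^{-tZ}\quad(t>-1). \tag{13}$$

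The second inequality is an equality at the interior point $t=0$, so $\mathbb E\,\Theta=\mathbb E\,Z$.

For $u\geq0$, the power $u^q$ is a positive multiple of $\int_0^\infty h(tu)\,t^{-q-1}dt$, where

- $h(x)=e^{-x}$ if $q<0$;
- $h(x)=1-e^{-x}$ if $0<q<1$;
- $h(x)=e^{-x}-1+x$ if $1<q<2$.

Use the first inequality of (13) in the first two cases. In the third, use the second inequality and $R\ge\Theta$. We get $(\mathbb E R^q)^{1/q}\ge(\mathbb E Z^q)^{1/q}$, and this extends to $q=1,2$ by continuity. By (7) and (11), dividing by $(\mathbb E\,\Gamma^q)^{1/q}$ proves the inequality in (a). Formula (4) follows from $\mathbb E\,\Gamma=N+1$.

(iii) *Equality.* Equality in (a) forces equality in (11) almost everywhere, hence everywhere on $\mathcal C$. At $x=v_k$ this gives $\|v_{k-K}\|=\|v_k\|$ for $K<k\le N$. The sequence $\|v_k\|$ is nonincreasing by (9), so it is constant. But (9) also gives

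$$\|v_N\|\,\|x\|_1\le\|x\|\le\|v_1\|\,\|x\|_1 .$$

So the norm is a multiple of $\ell_1$.

(iv) *The first inequality of (5).* Let $x\in\mathcal C\cap B_f$ satisfy $\sigma_K(x)\le\tau$. By (11), for $t\ge0$,

$$(\mathrm{Id}+tT)x\in\mathcal C\cap(B_f+t\tau B_{\|.\|}).$$

Apart from $\mathcal C$, the sets involved are invariant under signed permutations. Comparing volumes gives

$$\mathbb P\big(\operatorname{val}(\mathcal P_d)\le K\big)\le\frac{\operatorname{vol}(B_f+t\tau B_{\|.\|})}{\Pi(t)\operatorname{vol}(B_f)}. \tag{14}$$

When $f=\|.\|$, the right side is $(1+t\tau)^N/\Pi(t)$.

(v) *The second inequality of (5).* Put $c_0=0$ and $Y=\sum_{k=0}^N(c_k-\tau)E_k$. By (12), $\mathbb P(\sigma^1_K\le\tau)=\mathbb P(Y\le0)$.

We use two standard facts about a centered log-concave variable of standard deviation $\varsigma>0$. It is nonpositive with probability at least $1/e$, and its density is at least $c/\varsigma$ on $[-c\varsigma,c\varsigma]$. If $\mathbb E\,Y\le0$, the first fact and the choice $t=0$ suffice.

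Otherwise, $u\mapsto\mathbb E\,e^{-uY}$ has a critical point $u\in(0,1/\tau)$. Put $t=u/(1-u\tau)$. Exponential tilting gives

$$\mathbb P(Y\le0)=\frac{(1+t\tau)^{N+1}}{\Pi(t)}\ \mathbb E\big[e^{Y'};Y'\le0\big],\qquad Y'=\sum_{k=0}^N\frac{t(c_k-\tau)}{1+tc_k}E_k .$$

The variable $Y'$ is log-concave, and it is centered by the choice of $u$. Its coefficients are at most $1+t\tau$ in absolute value, so $\varsigma\le(1+t\tau)\sqrt{N+1}$. By the second fact, the last expectation is at least $c/((1+t\tau)\sqrt N)$. $\square$

### 2.4. Proof of Theorem 3

*Part* (a). Let $X$ have density proportional to $e^{-f}$ on $\mathbb R_+^N$, and put $y=\mathbb E\,\nabla f(X)$. Then $f(x)\ge\langle y,x\rangle$ for all $x$.

Integrating $\partial_ie^{-f}$ shows that $y_i$ is the density of $X_i$ at $0$. This density is nonincreasing, so $\mathbb P(y_iX_i\le t)\le t$. Now $\sigma_K(X)$ is at least the sum of the $N-K$ smallest numbers $y_iX_i$. By Jensen's inequality,

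$$\mathbb E\,\sigma_K(X)\ge\mathbb E\int_0^\infty\big(N-K-\#\{i:y_iX_i\le t\}\big)_+dt\ge\int_0^\infty(N-K-Nt)_+\,dt=\frac{(N-K)^2}{2N}.$$

Divide by $N+1$, using (7). The second inequality of (a) follows from $c_k\le(N-K)/N$.

*Part* (b). We fix a large integer $m$ and let $n\to\infty$. The symbols $O$ and $o$ may depend on $m$. Put

$$\lambda=\log(n/m),\qquad\varepsilon=m^{-1/4}/\lambda .$$

For $x=(x^1,x^2,x^3)\in(\mathbb R^n)^3$, set $S_i=\|x^i\|_1$ and

$$V(x)=S_1+S_2+S_3+w(S),\qquad w(S)=\varepsilon\big(|S_2-S_1|+|S_3-S_1|\big). \tag{15}$$

For $\varepsilon<1/2$, this is a convex, homogeneous and coordinatewise increasing function of $S$. So $V$ is an unconditional norm.

Let $X$ have density proportional to $e^{-V}$, and put $W=w(S)$. The three vectors $\xi^i=(|X^i_a|/S_i)_{a\le n}$ are uniform on the probability simplex. They are independent of each other and of $S$.

(i) *The last term of (15) has mean $2+o(1)$.* The pair $\varepsilon(S_2-S_1,S_3-S_1)$ has density proportional to $e^{-\|u\|_1}q_n(u/\varepsilon)$, where

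$$q_n(a)=\int\gamma_n(s)\,\gamma_n(s+a_1)\,\gamma_n(s+a_2)\,ds$$

and $\gamma_n$ is the Gamma density of parameter $n$. Hölder's inequality gives $q_n\le q_n(0)$. The standardized $\gamma_n$ converges to the Gaussian density in $L^3$, and $1/\varepsilon=o(\sqrt n)$. Hence $q_n(u/\varepsilon)/q_n(0)\to1$ for each $u$. By dominated convergence,

$$\mathbb E\,W\to2,\qquad\mathbb E\,W^2\to6 .$$

Let $\bar S$ be the average of the $S_i$, so that $|S_i-\bar S|\le W/\varepsilon$. Since $V(X)$ is Gamma of parameter $3n$,

$$\mathbb E\sum_iS_i=3n-2+o(1),\qquad\mathbb E|S_i-n|=O(\sqrt n). \tag{16}$$

(ii) *An allocation of $3m$ terms.* The three numbers $(S_i-\bar S)/\lambda$ add up to zero. If $W\le\sqrt m$, round them to integers $j_i$ with sum zero, moving each by at most 1. Otherwise put $j_i=0$. In both cases $|j_i|\le m^{1/4}W+1$, and $|j_i|\le m/2$ for large $m$.

Remove the $m+j_i$ largest coordinates of $X^i$, and let $R_i$ be the $\ell_1$ norm of the remainder. Then

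$$\sigma_{3m}(X)\le R_1+R_2+R_3+w(R).$$

Let $M_i$ be $n$ times the sum of the $l=m+j_i$ largest coordinates of $\xi^i$. Given $S$, by (8), it has the law of $n\sum_a\min(1,l/a)\theta_a$ with $\theta$ uniform on the probability simplex. Writing $H_n$ for the harmonic numbers, we get

$$\mathbb E[M_i\mid S]=l(1+H_n-H_l),\qquad\operatorname{Var}(M_i\mid S)\le\sum_a\min(1,l/a)^2\le2l. \tag{17}$$

We have $R_i=S_i-S_iM_i/n$. By (16) and (17), $R_i=S_i-M_i+o(1)$ in $L^1$.

(iii) *The allocation costs $3/2$.* We have $H_n-H_l\ge\log(n/l)-1/(2l)$ and $l\log(l/m)\le j_i+j_i^2/m$. Since $\sum j_i=0$,

$$\sum_i\mathbb E[M_i\mid S]\ge3m(1+\lambda)-\frac32-\frac1m\sum_ij_i^2 .$$

Moreover $3n-3m(1+\lambda)=3n\,\tau_1(m/n)$. With (16), this gives

$$\mathbb E\sum_iR_i\le3n\,\tau_1(m/n)-\tfrac12+Cm^{-1/2}+o(1).$$

(iv) *The allocation balances the remainder.* By (17), $R_i=S_i-(m+j_i)\lambda+O(1)$ in $L^1$. Since $\varepsilon\to0$, we get $\mathbb E\,w(R)=\mathbb E\,w(S-\lambda j)+o(1)$.

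If $W\le\sqrt m$, then $|S_i-\lambda j_i-\bar S|\le\lambda$, so $w(S-\lambda j)\le4m^{-1/4}$. The other event contributes at most $\mathbb E\,W^2/\sqrt m$. Altogether,

$$\mathbb E\,\sigma_{3m}(X)\le3n\,\tau_1(m/n)-\tfrac12+Cm^{-1/4}+o(1).$$

Fix $m$ so that the right side is at most $3n\,\tau_1(m/n)-1/3$ for all large $n$.

(v) *Many copies.* Given a small $\rho$, take $n=\lceil m/\rho\rceil$. Then $0\le\rho-m/n\le\rho/n$, and so $\tau_1(m/n)\le\tau_1(\rho)+\lambda\rho/n$. As $\lambda\rho\to0$ with $\rho$, for $\rho\le\rho_0$ we obtain

$$\frac{\mathbb E\,\sigma_{3m}(X)}{3n}\le\tau_1(\rho)-\frac1{12n}\le\tau_1(\rho)-\frac\rho{24m}.$$

Let $f$ be the sum of $\lfloor N/(3n)\rfloor$ copies of $V$ on disjoint sets of coordinates, plus the $\ell_1$ norm of the remaining coordinates. Under the density proportional to $e^{-f}$, the copies are independent. Spending $3m$ terms on each copy uses at most $\rho N$ terms. The law of large numbers and (7), where $\Gamma/N\to1$, prove (b) with $c=1/(25m)$. $\square$

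## 3. Meaning of the results

(a) *Majorization is not enough.* A comparison of partial sums, as in [6], is suited to $\ell_1$ fidelity. It does not control the Euclidean error. For instance, $v_1+4v_N$ is obtained from $v_1+4v_2$ by the move (9). Yet its squared relative Euclidean one-term error tends to $0$ as $N\to\infty$, against $4/13$ for $v_1+4v_2$. The coupling of Theorem 1 orders the errors for all $p$ and $K$ at once.

(b) *Bounds at a fixed tolerance.* The expansion in [3] is informative only for very small $\tau$, as its authors point out. Inequalities (3) and (5) hold for every $\tau$. The proof of (14) does not use $f=\|.\|$, so (14) holds for any two symmetric norms.

(c) *The role of permutations.* In (15), part of the norm of a typical datum comes from an imbalance between blocks. The approximation removes this imbalance by shifting a few terms from one block to another. It gains 2 and pays 3/2 for not using a common threshold. For a symmetric norm, it is always best to retain the largest coordinates, and no such reallocation is available.

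(d) *Limitations.* All results concern the canonical basis. We do not know whether the bound $\mathbb P(\operatorname{val}(\mathcal P_d)\le K)\le C\sqrt N\,\mathbb P(\sigma_K^1\le\tau)$ from (5) remains true with $1$ in place of $C\sqrt N$. We have not optimized $\rho_0$ and $c$ in Theorem 3, and the best unconditional norm remains unknown.

## 4. Two examples with ℓ_p fidelity

### 4.1. Case $\|.\|=\ell_2$

Let $K=\lfloor\rho N\rfloor$ and $\lambda=\log(1/\rho)$. The directions of $d^1$ and $d^\infty$ are those of i.i.d. Laplace and i.i.d. uniform vectors, whose relative errors obey a law of large numbers [1]. By (3), for any sequence of symmetric norms $f$ and with probability tending to 1,

$$1-\rho\Big(1+\lambda+\frac{\lambda^2}2\Big)-o(1)\ \le\ \frac{\sigma_K(d)^2}{\|d\|_2^2}\ \le\ (1-\rho)^3+o(1).$$

So in high dimension, keeping the best tenth of the coordinates loses between 40% and 73% of the energy, whatever the symmetric ball.

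### 4.2. Case $\|.\|=\ell_\infty$

Let $0<\tau<1$. For the cube, $\operatorname{val}(\mathcal P_{\hat d^\infty})-1$ is binomial with parameters $N-1$ and $1-\tau$. By (3), this law stochastically dominates $\operatorname{val}(\mathcal P_{\hat d})-1$ for every symmetric $f$.

For the $\ell_1$ ball, one term suffices with probability $N\int_0^\infty e^{-x}(1-e^{-\tau x})^{N-1}dx$. Hence every symmetric ball in dimension $N\geq 2$ satisfies

$$\tau^{N-1}\ \le\ \mathbb P(d_2^*\le\tau d_1^*)\ \le\ \frac{N!\,\tau^{N-1}}{\prod_{j=1}^{N-1}(1+j\tau)},$$

and both bounds are attained.
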